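# Which Events Can Be Recovered from Intermittent Records? A Trichotomy under Domain Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected SFBD estimates the prevalence of clinical events from incomplete records, using domain constraints in place of clean trajectories. Its guarantees concern the population limit. They do not say which events a finite cohort can reveal or which constraints make a difference. We answer both questions for independently retained measurements, every finite-state event, and a class of constraints that includes all local ones. For trajectories of length $n$, exactly three regimes occur. If the constrained event is expressible in temporal logic without "until" and "since", then $\mathrm{poly}(1/\varepsilon)$ records give accuracy $\varepsilon$, independently of $n$. If it requires those operators, the number of records lies between $\exp(\tilde\Omega(n^{1/3}))$ and $\exp(\tilde O(n^{1/2}))$, and neither exponent can be improved for the class. Otherwise it is $\exp(\Theta(n))$. The regime is decidable. For events invariant under time warping, subject to range and slope constraints, we also drop the finite-state assumption: recoverability from a bounded cohort forces the event into the first class.

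## 1 Introduction

Clinical questions are often questions about events: whether a patient became hypotensive, whether it happened again, or whether an episode resolved without becoming severe. Charts record only part of each trajectory, so these events usually cannot be read from an individual record. Their prevalence may still be recoverable from a cohort. Projected SFBD (Anonymous, 2027) pursues this goal without clean samples. It fits a trajectory distribution subject to physiological constraints and evaluates it on occurrence, severity, recurrence and range.

The accompanying theory explains the value of constraints through identifiability. However, the implemented corruption retains each measurement independently, and on a finite grid this kernel is already injective, because a record is complete with positive probability. That probability is exponentially small in the length of the stay. The real obstacle is therefore the number of records, and the value of a constraint lies in how much it reduces that number.

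We show that this number is governed by the logical form of the event, intersected with the constraint. Events built from "sometime later", "sometime earlier", "next" and "previous" can be recovered from a cohort whose size does not depend on the length of the stay. This holds at every positive retention rate, with no Markov, mixing or sparsity assumption. Every other finite-state event needs at least a stretched-exponential number of records, whatever method is used. No event has logarithmic or polynomial growth in the horizon.

The threshold events behind all four clinical tasks of Anonymous (2027) fall in the first class. Nearby questions do not. The prevalence of severe episodes is easy to recover, whereas the prevalence of episodes that stay mild is hard. A slope limit leaves the latter hard, and a limit on episode duration makes it easy.

## 2 Related Work

Generative modeling from corrupted data is commonly justified through identifiability. AmbientGAN establishes it for independent masking (Bora et al., 2018). SFBD-OMNI adds clean samples when it fails, and observes that identifiability does not guarantee recovery from finite data (Lu et al., 2026). Projected SFBD replaces the clean samples by constraints (Anonymous, 2027).

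The closest quantitative results concern lossy population recovery, which estimates the probabilities of individual strings from erased samples (Dvir et al., 2012). Moitra & Saks (2013) gave a polynomial algorithm, and De et al. (2017) and Polyanskiy et al. (2017) found sharp bounds by complex analysis. These results cover the event that some reading is abnormal. For general linear functionals, Polyanskiy et al. (2017) and Polyanskiy & Wu (2019) relate the risk to an optimization over pairs of distributions, which must then be evaluated for each functional. To our knowledge, no earlier work classifies temporal events by their recovery cost.

Regular languages have been classified for other resources, including quantum queries (Aaronson et al., 2019) and property testing (Bathie et al., 2025). We use the algorithm of Aaronson et al. for one upper bound. Our main boundary is absent from their classification, in which the severe-episode and mild-episode events both cost $\tilde\Theta(\sqrt n)$ queries. Our first class is two-variable logic with regular predicates, which also describes the regular languages of wire-linear $\mathrm{AC}^0$ (Cadilhac & Paperman, 2022).

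Several proof ingredients are borrowed. Our estimator is a form of simulation–extrapolation (Cook & Stefanski, 1994), and its analysis uses a scanning view of two-variable logic related to rankers (Weis & Immerman, 2009). The lower bound uses the dual polynomial for OR (Špalek, 2008; Bun & Thaler, 2015). The majority argument in Theorem 2 adapts that of Gopalan et al. (2016) for functions of low sensitivity.

## 3 Preliminaries

**Records.** A trajectory is a word $f=f_1\cdots f_n$ over a finite alphabet $\Sigma=\Sigma_1\times\cdots\times\Sigma_D$, with one factor per channel. The kernel $r$ retains each time–channel entry independently, together with its timestamp. Channel $i$ has known retention probability $\mu_i\in(0,1)$, and $\mu=\min_i\mu_i$. This is the re-corruption kernel of Anonymous (2027, Section C.2), placed on a grid. A trajectory law $p$ induces a record law $T_rp$.

**Temporal logic.** Atomic formulas at time $t$ have the form $f_t=\sigma$ or $t\equiv i \pmod m$. They are combined using Boolean connectives and four operators:

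- $\mathsf X\phi$ and $\mathsf Y\phi$: the next, respectively previous, time exists and satisfies $\phi$.
- $\mathsf F\phi$ and $\mathsf P\phi$: some strictly later, respectively earlier, time satisfies $\phi$.

A set $L\subseteq\Sigma^+$ is *unary* if it is defined by such a formula evaluated at $t=1$. It is *temporal* if it can be defined when the binary operators "until" and "since" are also allowed. It is *regular* if a finite automaton recognizes it. Each class is contained in the next. We write $\Diamond\phi=\phi\vee\mathsf F\phi$.

**Algebraic tests.** The syntactic morphism $\alpha_L$ of a regular language identifies $w,w'\in\Sigma^+$ when $uwv\in L\Leftrightarrow uw'v\in L$ for all $u,v\in\Sigma^*$. Its image is finite, so $\alpha_L(\Sigma^s)=\alpha_L(\Sigma^{2s})$ for some $s\ge1$. This set does not depend on the choice of $s$ and is called the *stable semigroup* $S_L$. We write $x^\omega$ for the idempotent power of $x$.

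**Fact 1.** *Let $L$ be regular.*

*(a) $L$ is temporal if and only if $S_L$ is aperiodic, meaning $x^{\omega+1}=x^\omega$ for all $x\in S_L$* (Kamp, 1968; Barrington et al., 1992).

*(b) $L$ is unary if and only if, for every idempotent $\iota\in S_L$,*
$$(xy)^\omega x(xy)^\omega=(xy)^\omega\qquad\text{for all }x,y\in\iota S_L\iota. \tag{1}$$

Part (b) combines the equivalence of unary temporal logic and two-variable logic (Etessami et al., 2002) with Theorem 7 of Dartois & Paperman (2014), which builds on Thérien & Wilke (1998).

## 4 Event Recovery under Domain Constraints

### 4.1 The Cost of Recovering an Event

A constraint is a set $\mathcal G\subseteq\Sigma^+$ of admissible trajectories. A law is *admissible* if it is supported on $\mathcal G\cap\Sigma^n$ for some horizon $n$. We assume that $\mathcal G$ is unary. This includes every constraint that forbids finitely many local patterns, such as range bounds, cross-channel relations, slope limits, and minimum or maximum dwell times.

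**Definition 1** (Recovery Cost). *For an event $E\subseteq\Sigma^+$, let $N^*(n,\varepsilon)$ be the least $N$ for which some randomized estimator, given $N$ independent records, estimates $p(E)$ within $\varepsilon$ with probability at least $2/3$, for every admissible $p$ of horizon at most $n$.*

The cost depends on $E$ only through the constrained event $L=E\cap\mathcal G$. Below, $c,C,\kappa>0$ may depend on $E$, $\mathcal G$ and the retention probabilities, but never on $n$, $\varepsilon$ or $p$.

### 4.2 Re-corruption and Extrapolation

When $L$ is unary, its formula can be rewritten to use only $\mathsf F$, $\mathsf P$ and conditions on windows of a fixed radius. Call a time *visible* if its whole window is retained. Let $h(y)$ be the value of the formula at the first visible time, with $\mathsf F$ and $\mathsf P$ ranging over visible times only. Set $h(y)=0$ if no time is visible.

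This plug-in value is biased. We remove the bias by deleting further entries, computing $h$ at several lower retention rates, and extrapolating to rate one.

The mean of $h$ is a polynomial in the retention rates whose degree grows with $n$, so extrapolation could be exponentially unstable. However, each occurrence of $\mathsf F$ or $\mathsf P$ is settled by a single visible witness. This yields a bound on the polynomial at complex retention rates that is uniform in $n$ (Lemma 1).

### 4.3 From Logical Form to Sample Complexity

The main theorem shows that whenever this construction does not apply, no estimator is efficient. Its proof is in Section A.

**Theorem 1** (Trichotomy). *Let $\mathcal G$ be unary and let $L=E\cap\mathcal G$ be regular. Exactly one of the following holds, and the case is decidable from an automaton for $L$.*

*(i) $L$ is unary. Then $N^*(n,\varepsilon)\le\varepsilon^{-C}$ for all $n$ and all $\varepsilon\le1/4$. Moreover, any two admissible laws of the same horizon satisfy*
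$$|p(E)-p'(E)|\le C\,\|T_rp-T_rp'\|_1^{\kappa}. \tag{2}$$

*(ii) $L$ is temporal but not unary. Then, for all large $n$,*
$$\exp\!\big(c\,(n/\log n)^{1/3}\big)\le N^*(n,1/4)\le\exp\!\big(\sqrt n\,\log^Cn\big).$$

*(iii) $L$ is not temporal. Then $\exp(cn)\le N^*(n,1/4)\le\exp(Cn)$ for all large $n$.*

Eq. (2) converts a fit to the observed data into a guarantee about events.

**Corollary 1.** *Let $p_{\rm data}$ be admissible with horizon $n$. Run the population version of Projected SFBD with exact posteriors and constant replacement fraction $\gamma$, starting from the uniform law on $\mathcal G\cap\Sigma^n$. Every event in case (i) satisfies*
$$|p^K(E)-p_{\rm data}(E)|\le C\,\big(n/(\gamma K)\big)^{\kappa/2}.$$

*Proof.* For exact updates from a feasible start, Anonymous (2027, Section B.5, Step 3) shows that
$$D_{\rm KL}(T_rp_{\rm data}\,\|\,T_rp^K)\le D_{\rm KL}(p_{\rm data}\,\|\,p^0)/(\gamma K).$$
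The numerator is at most $n\log|\Sigma|$. Apply Pinsker's inequality and Eq. (2). □

In cases (ii) and (iii), a good fit gives no such assurance. The proof constructs admissible laws whose prevalences differ by more than $2/3$, although their record laws are within $\exp(-c(n/\log n)^{1/3})$.

The next theorem shows that the logical class does not arise merely because we started from automata. An event is *warp-invariant* if $u\sigma\sigma v\in E\Leftrightarrow u\sigma v\in E$ for all words $u,v$ and symbols $\sigma$. Such an event depends only on the sequence of states visited. A *transition constraint* is the set of walks in a directed graph on a subset of $\Sigma$, with a loop at every vertex. Range bounds, cross-channel relations and slope limits have this form.

**Theorem 2** (Recoverability Forces Definability). *Let $\mathcal G$ be a transition constraint and let $E$ be any warp-invariant event, not assumed regular or even computable. Then $\sup_nN^*(n,1/4)<\infty$ if and only if $E\cap\mathcal G$ is unary.*

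The proof is in Section B. Some invariance is necessary: the event $f_1=f_{\lceil n/2\rceil}$ is easy to recover but is not regular.

**Remark 1.** *The sample bounds in both theorems persist if each entry is retained with a known probability in $(0,1)$ that depends on its own value. Such a record can be thinned to the smallest of these rates, and it can be simulated from a record taken at the largest.*

## 5 Clinical Events and Sharpness

### 5.1 Recoverable Summaries

On a five-minute grid, take a hypotensive episode to be a maximal run of at least two low readings of mean arterial pressure (MAP). Each task of Anonymous (2027) then has a unary description.

*Detection.* An episode occurs exactly when $\Diamond(\mathrm{low}\wedge\mathsf X\,\mathrm{low})$.

*Severity.* The nadir is at most $v$ exactly when $\Diamond(\mathrm{MAP}\le v)$.

*Episode count.* Put $\mathrm{onset}=\mathrm{low}\wedge\mathsf X\,\mathrm{low}\wedge\neg\mathsf Y\,\mathrm{low}$. For each fixed $j$, having at least $j$ episodes is expressed by $\Diamond(\mathrm{onset}\wedge\mathsf F(\mathrm{onset}\wedge\cdots))$.

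*Amplitude.* A lower bound on the range is a finite disjunction of formulas $\Diamond(\mathrm{MAP}=v)\wedge\Diamond(\mathrm{MAP}=v')$.

For formulas without $\mathsf X$ and $\mathsf Y$, we identify the worst-case exponent in case (i).

**Proposition 1.** *If $D=1$ and $L$ has a unary formula without $\mathsf X$ and $\mathsf Y$, then for $\varepsilon\le1/4$,*
$$\sup_nN^*(n,\varepsilon)\le C\,\varepsilon^{-2\max\{1,\,(1-\mu)/\mu\}}\log^C(1/\varepsilon).$$

By Polyanskiy et al. (2017, Theorem 1), this exponent is already necessary for the event that some reading is abnormal. Nesting $\mathsf F$, $\mathsf P$ and negation to any fixed depth therefore costs only logarithmic factors.

### 5.2 Which Constraints Help

Let $D=1$, and let $0,1,2$ denote normal, mildly abnormal and severely abnormal readings. Consider
$$E_{\rm mild}=\Sigma^*\,0\,1^+\,0\,\Sigma^*,$$
the event that some episode resolves without becoming severe. It is temporal, as it is defined by $\Diamond(0\wedge\mathsf X(1\wedge(1\text{ until }0)))$.

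It is not unary. Take a stability index $s\ge3$, the idempotent represented by $1^s$, and the words $a=101^{s-2}$ and $b=121^{s-2}$. Then $(ab)^m$ has no mild episode while $(ab)^ma(ab)^m$ has one, so Eq. (1) fails.

These words obey the slope limit $|f_{t+1}-f_t|\le1$. The event therefore remains in case (ii) under that constraint. If instead the constraint allows at most $\ell$ consecutive mild readings, the event reduces to finitely many local patterns and moves to case (i).

This event also shows that the interval of exponents in case (ii) cannot be narrowed.

**Proposition 2.** *Let $E=E_{\rm mild}$ and $\mathcal G=\Sigma^+$.*

*(a) If $\mu>1/2$, then $N^*(n,1/4)\le\exp(Cn^{1/3})$.*

*(b) For every $\delta>0$ and every sufficiently small $\mu$, $N^*(n,1/4)\ge\exp(n^{1/2-\delta})$ for all large $n$.*

Both propositions are proved in Section C. An example of case (iii) is the event that the number of episodes is even.

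## 6 Conclusion

Under independent retention, the cost of recovering a finite-state event is independent of the horizon, stretched-exponential, or exponential. A unary constraint makes an event recoverable from a bounded cohort exactly when it makes the constrained event unary, and this can be checked before any model is trained. The results concern finite alphabets, discrete time, known retention probabilities and worst-case admissible laws. The exponent in case (i) can be large when retention is rare or windows are long. Classifying recovery under regular constraints that are not unary remains open.

## A Proof of Theorem 1

We first record the standard reductions, then develop the tools for the upper and lower bounds, and finally combine them.

### A.1 Reductions and a Cited Result

**(U)** Suppose that at each horizon up to $n$ there is a randomized statistic $V(y)$ with $|V|\le W$ and $|\mathbb E[V\mid f]-1_L(f)|\le\varepsilon/2$ for every $f$. Averaging and Chebyshev's inequality give $N^*(n,\varepsilon)\le\lceil12W^2/\varepsilon^2\rceil$.

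**(L)** Suppose that two admissible laws of a common horizon at most $n$ satisfy $|p(E)-p'(E)|>1/2$ and $\|T_rp-T_rp'\|_1\le\delta$. An estimator with accuracy $1/4$ distinguishes them with advantage $1/3$, while the laws of $N$ records are within total variation $N\delta/2$. Hence $N^*(n,1/4)\ge2/(3\delta)$.

We also need a bound on interpolation weights. Take $d+1$ equally spaced nodes spanning an interval of length $a$. At a point within distance one of every node, the Lagrange weights satisfy
$$\sum_{i=0}^d|c_i|\le\Big(\frac da\Big)^d\sum_{i=0}^d\frac1{i!\,(d-i)!}\le\Big(\frac{2e}a\Big)^d. \tag{3}$$

**Fact 2.** *A language recognized by a finite aperiodic monoid has a bounded-error quantum algorithm using $O(\sqrt n\log^Cn)$ queries* (Aaronson et al., 2019). *The acceptance probability of a $t$-query quantum algorithm is a sum of functions, each depending on at most $2t$ input symbols* (Beals et al., 2001).

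### A.2 Analytic Continuation in the Retention Rate

**Lemma 1.** *Let $L$ be unary. There are constants $k,J$, a statistic $h(y)\in\{0,1\}$, and at each horizon a partition of the entries into $J$ groups, with the following property. Let $\Phi_f(z_1,\dots,z_J)$ be the mean of $h$ when the entries of $f$ in group $j$ are retained with probability $z_j$. Then $\Phi_f(1,\dots,1)=1_L(f)$. As a polynomial in any one variable, with the others fixed in $[0,1]$, it satisfies*
$$|\Phi(z)|\le\Big(\frac{|z|}{1-|1-z|}\Big)^k\qquad\text{for all complex }z\text{ with }|1-z|<1. \tag{4}$$

*Proof.* **Step 1: Normal form.** Push $\mathsf X$ inward using
$$\mathsf X(\phi\wedge\chi)=\mathsf X\phi\wedge\mathsf X\chi,\qquad \mathsf X\neg\phi=\mathsf X\top\wedge\neg\mathsf X\phi,$$
$$\mathsf{XF}\phi=\mathsf{FX}\phi,\qquad \mathsf{XP}\phi=\mathsf X\top\wedge(\phi\vee\mathsf P\phi),$$
and treat $\mathsf Y$ symmetrically. The result uses Boolean connectives, $\mathsf F$, $\mathsf P$ and local conditions. A local condition at time $t$ depends only on $t$, $n$ and the symbols within a fixed distance $\rho$ of $t$.

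Define visibility and $h$ as in Section 4.2, with radius $\rho$. Then $h$ is computable from the record and equals $1_L(f)$ on a complete record. Let $k$ be one plus the number of occurrences of $\mathsf F$ and $\mathsf P$.

**Step 2: A decision tree with few positive answers.** Fix $f$. We compute $h$ by asking which times are visible. Give every subformula a truth value at every time, with $\mathsf F$ and $\mathsf P$ ranging over visible times, and process subformulas from the inside out.

When we reach $\mathsf F\phi$, the truth value of $\phi$ is known everywhere. Query the times satisfying $\phi$ from right to left, stopping at the first visible one. This determines $\mathsf F\phi$ everywhere and uses at most one positive answer. Treat $\mathsf P\phi$ symmetrically. A final scan finds the first visible time. Every execution receives at most $k$ positive answers.

**Step 3: Independent bits.** Group the entries by channel and by time modulo $2\rho+1$, so that $J=D(2\rho+1)$. Each window contains at most one entry of each group. Fix the retention bits outside one group. Each visibility indicator is then either constant or equal to a single bit of that group. Omitting repeated queries, we obtain a decision tree on these bits in which every path sees at most $k$ ones.

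**Step 4: The bound.** Suppose leaf $v$ has output $h_v$ and its path has $a_v$ ones and $b_v$ zeros. Put $\lambda=1-|1-z|$, so $0<\lambda\le\min\{1,|z|\}$. Then
$$\Big|\sum_vh_vz^{a_v}(1-z)^{b_v}\Big|\le\Big(\frac{|z|}\lambda\Big)^k\sum_v\lambda^{a_v}(1-\lambda)^{b_v}=\Big(\frac{|z|}\lambda\Big)^k.$$
The last sum equals one because its terms are the leaf probabilities under Bernoulli($\lambda$) bits. Averaging over the fixed bits proves Eq. (4). □

**Lemma 2.** *For every $\varepsilon\in(0,1/2]$ there are nodes $z_i\in(0,\mu]$ and real weights $c_i$, with $\sum_i|c_i|\le\varepsilon^{-C(k,\mu)}$, such that every polynomial obeying Eq. (4) satisfies*
$$\Big|\Phi(1)-\sum_ic_i\Phi(z_i)\Big|\le\varepsilon.$$

*Proof.* Put $b=1-\mu$ and $z(u)=1-(b+u)/(1+bu)$. This maps the unit disc onto $\{|1-z|<1\}$, sends $[0,1)$ onto $(0,\mu]$, and has $z(-b)=1$. By Eq. (4), $\Phi(z(u))$ is bounded on $|u|\le1-\mu/4$ by a constant $M(k,\mu)$.

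Interpolate this function at $u_i=\mu i/(4d)$ for $0\le i\le d$, and evaluate the interpolant at $-b$. By Hermite's remainder formula on the circle $|u|=1-\mu/4$, the error is
$$\left|\frac1{2\pi \mathrm i}\oint\frac{\Phi(z(u))}{u+b}\prod_{i=0}^d\frac{-b-u_i}{u-u_i}\,du\right|\le\frac{4M}{3\mu}\Big(\frac{1-3\mu/4}{1-\mu/2}\Big)^{d+1}.$$
Thus $d=O(\log(1/\varepsilon))$ suffices. By Eq. (3), the weights have total magnitude at most $(8e/\mu)^d$. Take $z_i=z(u_i)$. □

### A.3 Hiding Defects in Incomplete Records

A pair of laws $(Q_0,Q_1)$ on a finite set is *$(B,\eta)$-hidden* if
$$Q_1-Q_0=\xi Q_0+\Delta,\qquad \mathbb E_{Q_0}\xi=0,\quad\mathbb E_{Q_0}\xi^2\le B,\quad\|\Delta\|_1\le\eta. \tag{5}$$

Given words $o,b\in\Sigma^s$, an *intact segment* is $o^{i-1}b\,o^{\ell-i}$, with $i$ uniform on $\{1,\dots,\ell\}$. A *defective segment* is $o^\ell$. Let $\beta=\prod_{i=1}^D(1-\mu_i)^s>0$ be the probability that a block of length $s$ is entirely erased.

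**Lemma 3.** *For all large $\ell$, the record laws $Q_0$ of an intact segment and $Q_1$ of a defective segment are $(4/\beta,\,2e^{-\beta^2\ell/2})$-hidden.*

*Proof.* Let $\Omega$ be the event that at least $\beta\ell/2$ of the $\ell$ blocks are entirely erased. By Hoeffding's inequality, its complement has probability at most $e^{-\beta^2\ell/2}\le1/2$.

Given a mask in $\Omega$, the word $b$ falls in an erased block with probability at least $\beta/2$, and the two records then coincide. Hence $Q_1'=Q_1(\cdot\mid\Omega)$ satisfies $Q_1'\le(4/\beta)Q_0$. Take $\xi=dQ_1'/dQ_0-1$ and $\Delta=Q_1-Q_1'$. □

**Lemma 4.** *For each $d\ge2$ there are probability laws $\psi_+,\psi_-$ on $\{0,\dots,10d^2\}$ whose difference $\psi=\psi_+-\psi_-$ annihilates all polynomials of degree less than $d$ and satisfies $\psi(0)>2/3$.*

*Proof.* Use the $d+1$ nodes $0$, $1$ and $10i^2$ for $1\le i\le d-1$. The divided-difference weights $\psi(j)\propto\prod_{j'\ne j}(j-j')^{-1}$ annihilate polynomials of degree less than $d$. For a node $j\ne0$,
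$$|\psi(j)/\psi(0)|=\prod_{j'\ne0,j}\frac{j'}{|j'-j|}.$$
For $j=1$, this is at most $(1-\pi^2/60)^{-1}<1.2$. For $j=10i^2$, it equals
$$\frac2{10i^2-1}\cdot\frac{((d-1)!)^2}{(d-1-i)!\,(d-1+i)!}\le\frac2{9i^2}.$$
Summing gives $\|\psi\|_1<3|\psi(0)|$. Normalize so that $\|\psi\|_1=2$ and $\psi(0)>0$. Since $\psi$ has total mass zero, its positive and negative parts are probability laws. □

Let $Q^{(j)}$ be the following law on $m$ coordinates. Choose $j$ coordinates uniformly, then sample independently from $Q_1$ on those and from $Q_0$ on the rest.

**Lemma 5.** *Let $(Q_0,Q_1)$ be $(B,\eta)$-hidden.*

*(a) $\|Q^{(1)}-Q^{(0)}\|_1\le\sqrt{B/m}+\eta$.*

*(b) If $m\ge\max\{10d^2,\,12000Bd^3\}$ and $\eta\le1/(110d)$, then $\big\|\sum_j\psi(j)Q^{(j)}\big\|_1\le2^{2-d}$.*

*Proof.* Let $A_i$ be the average, over all sets of $i$ coordinates, of the product measure with factor $Q_1-Q_0$ on the set and $Q_0$ elsewhere. Expanding $Q_1=Q_0+(Q_1-Q_0)$ gives $Q^{(j)}=\sum_i\binom jiA_i$. We claim that
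$$\|A_i\|_1\le\big(\sqrt{Bi/m}+\eta\big)^i. \tag{6}$$

Expand $A_i$ using Eq. (5). The terms with $u$ factors $\xi Q_0$ and $i-u$ factors $\Delta$ have total weight $\binom iu$. Condition on the locations of the $\Delta$ factors, whose product has norm at most $\eta^{i-u}$.

On the other $m'=m-i+u$ coordinates, the density with respect to $Q_0^{\otimes m'}$ is an average of $\binom{m'}u$ products of $u$ copies of $\xi$. These products are orthogonal because $\xi$ has mean zero. For $u\ge1$, the squared $L^2$ norm of the average is therefore at most
$$B^u\Big/\binom{m'}u\le(Bu/m')^u\le(Bi/m)^u.$$
For $u=0$ it equals one. Bounding the $L^1$ norm by the $L^2$ norm and summing over $u$ proves Eq. (6). Part (a) is the case $i=1$.

For (b), Lemma 4 removes all terms with $i<d$. Using $\binom ji\le(10ed^2/i)^i$ for $j\le10d^2$, the remaining terms have total norm at most
$$2\sum_{i\ge d}\Big(10e\sqrt{Bd^3/m}+10e\,d\,\eta\Big)^i\le2\sum_{i\ge d}2^{-i}=2^{2-d}.\qquad\square$$

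### A.4 Completing the Proof

The three cases are exclusive and exhaustive, and Fact 1 makes them decidable. Steps 1 and 2 prove the upper bounds. Steps 3–5 prove the lower bounds.

**Step 1: Unary events.** Fix $\varepsilon\le1/2$. Apply Lemma 2 to $\Phi_f$ one variable at a time, starting from $\Phi_f(1,\dots,1)=1_L(f)$.

Suppose the first $j-1$ applications have total weight at most $W_{j-1}$, where $W_0=1$. Use accuracy $\varepsilon/(JW_{j-1})$ in variable $j$. Lemma 1 applies because the other variables lie in $[0,1]$. This adds error at most $\varepsilon/J$ and gives total weight at most
$$W_j=W_{j-1}\,(JW_{j-1}/\varepsilon)^{C}.$$

After $J$ steps, $1_L(f)$ is within $\varepsilon$ of a linear combination of values of $\Phi_f$ on $(0,\mu]^J$. The total weight is at most $\varepsilon^{-C'}$, and the nodes and weights do not depend on $f$ or $n$. Each value has an unbiased estimator in $\{0,1\}$: thin the record to the required rates and evaluate $h$.

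We thus obtain a statistic $V$ with $|V|\le\varepsilon^{-C'}$ and bias at most $\varepsilon$. Reduction (U) gives the sample bound. Comparing the means of $V$ under $p$ and $p'$ gives
$$|p(E)-p'(E)|\le2\varepsilon+\varepsilon^{-C'}\|T_rp-T_rp'\|_1.$$
Optimizing over $\varepsilon$ proves Eq. (2) with $\kappa=1/(C'+1)$.

**Step 2: The other upper bounds.** Let $L$ be temporal with stability index $s$. Write $f=wv$, where $|v|<s$ and $w$ is a word over the block alphabet $\Sigma^s$. For each $v$, membership in $L$ is recognized by $S_L$ with an identity adjoined, which is aperiodic.

Fact 2, with constantly many repetitions, gives a function $A:\Sigma^n\to[0,1]$ within $1/8$ of $1_L$. It is a sum of functions of at most $d=O(\sqrt n\log^Cn)$ entries each.

Retain every entry with probability $z$, fill the erased entries with fixed default values, and evaluate $A$. The mean is a polynomial in $z$ of degree at most $d$, equal to $A(f)$ at $z=1$. Its values at $z=\mu i/d$, $0\le i\le d$, can be estimated without bias by thinning. By Eq. (3), $A(f)$ has an unbiased estimator bounded by $(2e/\mu)^d$. Now (U) proves the upper bound in (ii).

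For (iii), use the statistic equal to $1_L(f)\prod_i\mu_i^{-n}$ on complete records and zero otherwise.

**Step 3: Tracking the constraint.** The hard instances must be admissible, so we work with the product morphism $\alpha=(\alpha_L,\alpha_{\mathcal G})$. Choose $s$ with $\alpha(\Sigma^s)=\alpha(\Sigma^{2s})$, and call this semigroup $S$. It projects onto $S_L$ and onto $S_{\mathcal G}$, and each of its elements is represented by a word of length $s$. Fix an integer $\omega$ such that every $\omega$-th power in $S$ is idempotent. Since $\mathcal G$ is unary, $S_{\mathcal G}$ is aperiodic and satisfies Eq. (1).

**Step 4: Temporal events that are not unary.** Here $S$ is aperiodic, and Eq. (1) fails in $S_L$ for some $\iota,x,y$. Lift $\iota$ to $S$ and take its $\omega$-th power. Lift $x$ and $y$, and multiply each on both sides by this idempotent. This does not change the $S_L$ components.

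Represent the three resulting elements by words $o,a,b\in\Sigma^s$, and put $g=(ab)^\omega$. Then $\alpha(o)$ acts as an identity on $\alpha(a)$ and $\alpha(b)$, the element $\alpha(g)$ is idempotent, and
$$\alpha(gabg)=\alpha(g),\qquad\alpha_{\mathcal G}(gag)=\alpha_{\mathcal G}(g),\qquad\alpha_L(gag)\ne\alpha_L(g). \tag{7}$$

By the last relation, there are words $u,v$ such that exactly one of $ugv$ and $ugagv$ belongs to $L$. Put $w_j=ug(ag)^jv$. All $w_j$ have the same image under $\alpha_{\mathcal G}$, and one of them lies in $L\subseteq\mathcal G$. Hence all are admissible.

For $j\ge1$ we have $\alpha(g(ag)^j)=\alpha(gag)^j$, so aperiodicity makes $1_L(w_j)$ eventually constant. Let $j_0$ be the last index with $1_L(w_{j_0})\ne1_L(w_{j_0+1})$, and replace $u$ by $u(ga)^{j_0}$. We now have
$$1_L(w_0)\ne1_L(w_1)=1_L(w_2)=\cdots. \tag{8}$$

Consider the random trajectory
$$u\,g\,(aZ_1g)(aZ_2g)\cdots(aZ_mg)\,v.$$
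The $Z_i$ are segments built from $o$ and $b$ as in Lemma 3. A uniformly chosen set of $j$ segments is defective, and the others are independent intact segments. An intact segment gives $\alpha(aZ_i)=\alpha(ab)$, and a defective one gives $\alpha(aZ_i)=\alpha(a)$. By Eq. (7), the trajectory has image $\alpha(w_j)$, so it is admissible.

Let $p_\pm$ be its law when $j$ is drawn from $\psi_\pm$. By Eq. (8) and Lemma 4,
$$|p_+(E)-p_-(E)|=\psi(0)>2/3.$$
The fixed parts of the trajectory contribute the same independent factor to both record laws. Lemmas 3 and 5(b) therefore apply with $m=O(d^3)$ and $\ell=O(\log d)$, giving
$$\|T_rp_+-T_rp_-\|_1\le2^{2-d}.$$
The horizon is $O(d^3\log d)$. Taking $d=\lfloor c(n/\log n)^{1/3}\rfloor$ and applying (L) proves (ii).

**Step 5: Events that are not temporal.** By Fact 1(a), there is $x\in S$ such that $x^\omega$ and $x^{\omega+1}$ differ in their $S_L$ component. For $i\in\mathbb Z/\omega\mathbb Z$, choose $a_i\in\Sigma^s$ with $\alpha(a_i)=x^{\omega+i}$. Then $\alpha(a_ia_j)=\alpha(a_{i+j})$.

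Choose $u,v$ so that exactly one of $ua_0v$ and $ua_1v$ lies in $L$. Since $S_{\mathcal G}$ is aperiodic, $\alpha_{\mathcal G}(a_i)$ does not depend on $i$. Thus every word $ua_{i_1}\cdots a_{i_m}v$ is admissible.

Draw $(i_1,\dots,i_m)$ uniformly subject to having sum $0$, or subject to having sum $1$. The two prevalences are zero and one in some order. Under both laws, any $m-1$ of the indices are independent and uniform. The records therefore have the same conditional law whenever the mask erases an entire block. Their $\ell^1$ distance is at most $2(1-\beta)^m$. Taking $m=\lfloor(n-|uv|)/s\rfloor$ and applying (L) proves (iii). □

## B Proof of Theorem 2

Transition constraints are unary, so sufficiency follows from Theorem 1(i). Conversely, suppose $\sup_nN^*(n,1/4)<\infty$. It suffices to show that $L=E\cap\mathcal G$ is regular, because Theorem 1 then excludes cases (ii) and (iii). Note that both $\mathcal G$ and $L$ are warp-invariant.

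Put $s=|\Sigma|$. An *excursion* of $f\in\mathcal G$ is an interval $[t,t']$ with $0<t'-t\le s$ and $f_t=f_{t'}$. *Contracting* it deletes $f_{t+1}\cdots f_{t'}$ and leaves an admissible word. The excursion is *pivotal* if contracting it changes membership in $L$.

**Step 1: Boundedly many pivotal excursions.** Suppose that admissible words can have arbitrarily many disjoint pivotal excursions. There are finitely many possible deleted words. Hence some word $w$ has the following property: for every $m$, some admissible $f$ has $m$ disjoint pivotal excursions that all delete $w$.

Let $\sigma$ be the last symbol of $w$, which is also the symbol preceding each of these copies. Put $o=\sigma^s$ and $b=w\sigma^{s-|w|}$. Replace each of the $m$ copies of $w$ by a segment from Lemma 3.

If all segments are intact, the result is a time warp of $f$. If exactly one is defective, it is a time warp of a pivotal contraction of $f$. Choosing the defective segment uniformly, we obtain two admissible laws of the same horizon whose prevalences differ by one.

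By Lemmas 3 and 5(a), their record laws are within $\sqrt{4/(\beta m)}+2e^{-\beta^2\ell/2}$. Letting $m,\ell\to\infty$ and applying (L) contradicts the bound on $N^*$. So there is $m_0$ such that no admissible word has more than $m_0$ disjoint pivotal excursions.

**Step 2: Finitely many residual languages.** Put $n_0=(2m_0+1)(s+1)$. Suppose $u,u'\in\mathcal G$ end in the same symbol and satisfy $1_L(uv)=1_L(u'v)$ whenever $|v|<n_0$. We prove this equality for all $v$ by induction on $|v|$.

Let $|v|\ge n_0$. The words $uv$ and $u'v$ are either both admissible or both inadmissible, and in the latter case neither is in $L$. Suppose both are admissible. Every $s+1$ consecutive symbols contain a repetition, so $v$ contains $2m_0+1$ disjoint excursions. Let $v_1,\dots,v_{2m_0+1}$ be the words obtained by contracting each one separately. By Step 1,
$$1_L(uv)=\operatorname*{majority}_i\,1_L(uv_i),\qquad 1_L(u'v)=\operatorname*{majority}_i\,1_L(u'v_i).$$
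The right-hand sides agree by induction.

Thus, for $u\in\mathcal G$, the set $\{v:uv\in L\}$ is determined by the last symbol of $u$ and by its members of length less than $n_0$. For nonempty $u\notin\mathcal G$, it is empty. There are finitely many such sets, so $L$ is regular by the Myhill–Nerode theorem. □

## C Proofs of the Sharpness Results

The upper bounds below use the three-lines and short-arc techniques of population recovery (De et al., 2017; Polyanskiy et al., 2017).

### C.1 Proof of Proposition 1

Lemma 1 applies with $\rho=0$ and $J=1$. For a record $y$, let $\Phi_y(z)$ be the mean of $h$ after each entry of $y$ is kept with probability $z$. The same decision tree, with erased entries fixed to zero, shows that $\Phi_y$ obeys Eq. (4). The polynomial identity $\mathbb E[\Phi_y(z)\mid f]=\Phi_f(\mu z)$ holds on $[0,1]$ and hence for all complex $z$.

If $z=1/\zeta$ with $\operatorname{Re}\zeta>1/2$, then
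$$1-|1-z|\ge\tfrac12\big(1-|1-z|^2\big)=|z|^2\big(\operatorname{Re}\zeta-\tfrac12\big).$$
Both $\Phi_f$ and $\Phi_y$ therefore satisfy
$$|\Phi(1/\zeta)|\le\Big(\frac{|\zeta|}{\operatorname{Re}\zeta-1/2}\Big)^k. \tag{9}$$

For $\tau\ge4$, put $x_0=1/2+1/\tau$ and $x_1=\max\{1,1/(2\mu)\}+1/\tau$, and define
$$I(x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=x}\Phi_f(1/\zeta)\,\frac{e^{\tau(\zeta-1)}}{\zeta^{k+1}(\zeta-1)}\,d\zeta.$$
By Eq. (9), the integrand decays like $|\zeta|^{-2}$ in the strip between the two lines. The residue theorem gives $I(x_1)-I(x_0)=\Phi_f(1)=1_L(f)$. Eq. (9) also gives $|I(x_0)|\le C\tau^ke^{-\tau/2}$.

Define $V(y)$ by replacing $\Phi_f(1/\zeta)$ with $\Phi_y(1/(\mu\zeta))$ in $I(x_1)$ and taking the real part. Its bias is at most $|I(x_0)|$. On this line, $|\Phi_y(1/(\mu\zeta))|\le(\tau|\zeta|)^k$, and the integral of $1/(|\zeta||\zeta-1|)$ is at most $\pi\tau$. Hence
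$$|V|\le C\tau^{k+1}\exp\!\big(\tau\max\{0,\,1/(2\mu)-1\}\big).$$
Choose $\tau=2\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$ so that the bias is at most $\varepsilon/2$, and apply (U). □

### C.2 Proof of Proposition 2

**Part (a).** Let $j(f)$ be the number of mild episodes. Use three states: $\mathsf a$ if the word read so far ends in $0$, $\mathsf b$ if it ends in $01^+$, and the initial state $\mathsf c$ otherwise. Let $M_0,M_1,M_2$ be the transition matrices, acting on row vectors, with weight $w$ on the transition $\mathsf b\to\mathsf a$. Then
$$\mathbf e_{\mathsf c}M_{f_1}\cdots M_{f_n}\mathbf 1=w^{j(f)}.$$

Replace the factor at time $t$ by $M_1$ if the entry is erased, and by $\mu^{-1}M_{f_t}+(1-\mu^{-1})M_1$ if it is retained. Call the result $Z_y(w)$. The factors are independent and unbiased, so $\mathbb E[Z_y(w)\mid f]=w^{j(f)}$.

Follow the partial product as a row vector $x$, normalized to have coordinate sum one. Put $\lambda=|1-\mu^{-1}|<1$ and $\Lambda=2/(\mu(1-\lambda))$, and suppose $\|x\|_1\le\Lambda$.

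- A factor $M_1$ preserves the sum and does not increase $\|x\|_1$.
- At $w=1$, a retained $0$ or $2$ preserves the sum and gives norm at most $\mu^{-1}+\lambda\Lambda=\Lambda-\mu^{-1}$, because $M_0$ and $M_2$ each send all states to a single state.
- For general $w$, only a retained $0$ behaves differently. It multiplies the sum by $1+(w-1)x_{\mathsf b}/\mu$.

By uniform continuity, there is $\delta_0\in(0,1)$, depending only on $\mu$, with the following property. For $w=e^\zeta$ and $|\zeta|\le\delta_0$, every step preserves $\|x\|_1\le\Lambda$ and multiplies the sum by a number within $1/2$ of one.

Summing the principal logarithms of these multipliers defines $\log Z_y(e^\zeta)$. This function is analytic, bounded by $n$, zero at the origin and real on the real axis. Its linear Taylor coefficient is therefore real, and Cauchy's estimates give
$$|Z_y(e^{\mathrm i\theta})|\le\exp(2n\theta^2/\delta_0^2)\qquad\text{for }|\theta|\le\delta_0/2.$$

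Put $\theta_0=\delta_0n^{-1/3}/2$. Let $H$ be the outer function on the unit disc with boundary modulus $8^{\pi/\theta_0-1}$ on $|\theta|\le\theta_0$ and $1/8$ elsewhere. Its mean log-modulus is zero, so we may normalize $H(0)=1$. For integers $j\ge0$,
$$\frac1{2\pi}\int_{-\pi}^{\pi}H(e^{\mathrm i\theta})e^{\mathrm ij\theta}\,d\theta=1\{j=0\}.$$
Consequently
$$V(y)=1-\operatorname{Re}\frac1{2\pi}\int_{-\theta_0}^{\theta_0}H(e^{\mathrm i\theta})Z_y(e^{\mathrm i\theta})\,d\theta$$
has bias at most $1/8$ and magnitude at most $\exp(Cn^{1/3})$. Apply (U).

**Part (b).** Let $\mu<1/2$. A *piece* is a word $01w$ with $w\in\{1,2\}^\ell$. A segment now consists of $3\cdot2^{\ell-1}$ independent pieces. In an intact segment, each $w$ is uniform among words with an odd number of $2$s. In a defective segment, it is uniform among words with an even number.

The records of the two kinds of piece have the same conditional law unless all $\ell$ symbols of $w$ are retained. The two segment record laws are therefore $(0,\,3(2\mu)^\ell)$-hidden. Take
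$$\ell=\left\lceil\frac{\log(330d)}{\log(1/(2\mu))}\right\rceil,\qquad m=10d^2.$$

Concatenate $m$ segments and append $0$. Make a uniformly chosen set of $j$ segments defective, with $j$ drawn from $\psi_+$ or $\psi_-$. By Lemma 5(b), the two record laws are within $2^{2-d}$.

A mild episode occurs exactly when some piece has $w=1^\ell$. This is impossible in an intact segment and has probability at least $1-e^{-3}$ in a defective one. The two prevalences thus differ by at least $2/3-e^{-3}>1/2$.

The horizon is $O(d^{2+\nu}\log d)$, where $\nu=1/\log_2(1/(2\mu))$. By (L),
$$N^*(n,1/4)\ge\exp\!\big(n^{1/(2+\nu)-o(1)}\big).$$
Since $\nu\to0$ as $\mu\to0$, the claim follows. □
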